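\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Optimal Gradient Complexity against Smooth Algorithmic Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies nonconvex-nonconcave minimax optimization in the model of Fiez, Jin, Netrapalli and Ratliff, where the max-player runs $k$ smooth randomized algorithms and keeps the best response. Their main theorem finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ gradient computations, each of which differentiates through the adversary. Under the same assumptions, for fixed $k$ and with no dependence on the dimension, we reduce this number to $\tO(\epsilon^{-7/2})$. The number of undifferentiated runs of the adversary stays at $\tO(\epsilon^{-4})$, and the number of random seeds falls from $O(\epsilon^{-4})$ to $\tO(\epsilon^{-3})$. A variant with more undifferentiated runs needs only $\tO(\epsilon^{-3})$ gradient computations. For problems with bounded initial suboptimality we also prove two lower bounds. Every dimension-free method needs $\Omega(\epsilon^{-3})$ gradient computations, however many function values it uses. And $\Omega(\epsilon^{-4})$ runs in total are necessary already for $k=2$.
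\end{abstract}

\section{Introduction}
This paper is about problems $\min_x\max_y f(x,y)$ in which $f$ is neither convex in $x$ nor concave in $y$, as in adversarial training. Since the inner problem is intractable, Fiez et al.~\cite{fiez} proposed to play against the algorithms that the max-player actually uses. If these are $\cA_1,\dots,\cA_k$, with random seeds $z=(z_1,\dots,z_k)$, the min-player has to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1}} g(x),\qquad g(x):=\E_z\Big[\max_{i\in[k]}g_{z,i}(x)\Big],\qquad g_{z,i}(x):=f(x,\cA_i(x,z_i)).
\end{equation}
For smooth $f$ and $\cA_i$, their Theorem~1 shows that stochastic subgradient descent (SGD) finds an $\epsilon$-stationary point of $g$ with $O(\epsilon^{-4})$ gradient computations.

When $k=1$ the objective is smooth, and variance reduction gives $O(\epsilon^{-3})$~\cite{spider}. When $k\ge2$, an arbitrarily small move of $x$ can change the winning algorithm, so stochastic subgradients at nearby points need not be close. To our knowledge, $O(\epsilon^{-4})$ is still the best dimension-free bound in this case. For general weakly convex functions it cannot be improved, even with exact oracles~\cite{lipan}.

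\textbf{This work} improves the bound by separating two tasks. Finding the winner requires only running the adversary. Finding the gradient of a given algorithm requires differentiating through it, but that gradient changes slowly. We therefore store gradients and recompute only the winners. The obstacle is that the iterates adapt to the stored seeds, and a uniform convergence argument would cost a power of $d_1$. We control this bias by adding noise in a learned subspace, with a different batch size for each eigenvalue scale. For fixed $k$ and fixed regularity constants, the results are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Gradient computations & All runs of the adversary & Seeds\\
\midrule
\cite[Theorem 1]{fiez} & $O(\epsilon^{-4})$ & $O(\epsilon^{-4})$ & $O(\epsilon^{-4})$\\
Theorem~\ref{thm:main} & $\tO(\epsilon^{-7/2})$ & $\tO(\epsilon^{-4})$ & $\tO(\epsilon^{-3})$\\
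Theorem~\ref{thm:fd} & $\tO(\epsilon^{-3})$ & $\tO(\epsilon^{-11/2})$ & $\tO(\epsilon^{-3})$\\
Theorem~\ref{thm:lower} & $\Omega(\epsilon^{-3})$ & $\Omega(\epsilon^{-4})$ & \\
\bottomrule
\end{tabular}
\end{center}

The savings are in differentiation and in samples. They do not shorten the running time when a backward pass costs about as much as a forward pass. The last row shows that no dimension-free method can reduce the order of the total number of runs. These lower bounds assume a bounded initial gap in place of a bounded $f$; all three upper bounds hold in that setting too.

\section{Related Work}
\textbf{Weakly Convex and Composite Optimization.}
The rate in~\cite{fiez} comes from the analysis of Davis and Drusvyatskiy~\cite{dd}. Li and Pan~\cite{lipan} show that it is optimal over all Lipschitz weakly convex functions. For deterministic adversaries, the prox-linear method needs only $O(\epsilon^{-2})$ gradient computations~\cite{dp}, so we concentrate on randomized ones. Zhang and Xiao~\cite{zx} count values and Jacobians separately, as we do, for problems in which the expectation is \emph{inside} the nonsmooth function. Liu et al.~\cite{liu} treat an expected maximum over a general compact set by smoothing. They use $O(\epsilon^{-5})$ samples for a different stationarity notion.

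\textbf{Variance Reduction and Sample Reuse.}
For smooth losses, the rate $\epsilon^{-3}$ is attained by SPIDER~\cite{spider} and by minibatch proximal steps~\cite{mbprox}. Our dyadic gradient differences follow the tree constructions of~\cite{asi,arora}. That differential privacy permits adaptive reuse of a sample is due to~\cite{dwork,bassily}, and this was applied to nonconvex optimization in~\cite{zhou1}. Restricting the noise to a subspace estimated from separate data comes from~\cite{kairouz,zhou2}. Our $\chi^2$ calculations are elementary cases of the privacy accounting in~\cite{abadi,mironov}. We combine stored gradients with fresh winners, and release each eigenvalue band at its own frequency. No low-rank assumption is then needed.

\textbf{Lower Bounds.}
We use the chain method of Carmon et al.~\cite{carmon}, with a device of Arjevani et al.~\cite{arjevani} that confines the noise to the first unfinished link. The latter paper proves $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Chen et al.~\cite{chen} prove $\widetilde\Omega(\epsilon^{-3})$ for the total number of queries when samples can be reused. Our gradient bound does not charge for function values. A Gaussian posterior argument related to ours appears in~\cite{zhang}.

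\section{Preliminaries}\label{sec:prelims}
An \emph{evaluation} at $(x,z)$ returns the $k$ numbers $g_{z,i}(x)$. A \emph{gradient computation} also returns the $k$ vectors $\nabla g_{z,i}(x)$. Thus, as in~\cite{fiez}, all counts are per algorithm. The \emph{winner} $i^*(z,x)$ is the smallest index maximizing $g_{z,i}(x)$. We work under the following assumption.

\begin{assumption}\label{ass}
(a) Every $g_{z,i}$ is $\hG$-Lipschitz and has an $\hL$-Lipschitz gradient. (b) The initial point satisfies $g(x_0)-\inf g\le 2B$, and $\hG^2\le4B\hL$.
\end{assumption}

This follows from the hypotheses of~\cite[Theorem 1]{fiez}. There $|f|\le B$, the function $f$ is $G$-Lipschitz and $L$-gradient Lipschitz, and each $\cA_i(\cdot,z_i)$ is $G'$-Lipschitz and $L'$-gradient Lipschitz. By \cite[Lemma 1]{fiez}, part (a) holds with $\hG=G(1+G')$ and $\hL=L(1+G')^2+GL'$. A gradient step lowers $g_{z,i}$ by at least $\norm{\nabla g_{z,i}}^2/2\hL$, and this is at most $2B$. So $\hG$ can be replaced by $\min\{\hG,2(B\hL)^{1/2}\}$, which gives (b).

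Under Assumption~\ref{ass}, $g$ is $\hL$-weakly convex, meaning that $g+\frac{\hL}{2}\norm{\cdot}^2$ is convex. We use the same stationarity notion as~\cite{fiez,dd}.

\begin{definition}
The Moreau envelope is $g_{1/2\hL}(x):=\min_{x'}g(x')+\hL\norm{x'-x}^2$. A point $x$ is an \emph{$\epsilon$-first order stationary point} ($\epsilon$-FOSP) if $\norm{\nabla g_{1/2\hL}(x)}\le\epsilon$.
\end{definition}

The minimizer $\hat x$ in this definition is unique and satisfies~\cite{dd}
\begin{equation}\label{eq:prox}
\nabla g_{1/2\hL}(x)=2\hL(x-\hat x)\in\partial g(\hat x).
\end{equation}
In particular $\norm{\nabla g_{1/2\hL}}\le\hG$, so we assume $\epsilon\le\hG$. We also use the following postprocessing result.

\begin{lemma}[{\cite[Proposition 1]{fiez}}]\label{lem:post}
Given $x$, one can estimate $\nabla g_{1/2\hL}(x)$ to within $\epsilon$, with probability $1-\delta$, from $O(\hG^2\epsilon^{-2}\log(1/\delta))$ stochastic subgradients of norm at most $\hG$.
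\end{lemma}

The notation $\tO$ hides powers of $\log(2+kB\hL/(\epsilon^2\delta))$, where $\delta$ is the failure probability. It hides no dependence on the dimension.

\section{Main Results}
Section~\ref{sec:store} describes the gradient estimator. Sections~\ref{sec:rate} and~\ref{sec:fd} give the two upper bounds, and Section~\ref{sec:lower} gives the lower bounds.

\subsection{Computing subgradients from stored gradients}\label{sec:store}
\textbf{Units.} Let $J$ be the least nonnegative integer with $1400(J+1)^22^{-J}\hG\le\epsilon$, and let $\alpha=2^{-J}\hG$. Replace $g_{z,i}(x)$ by $(\hL/\alpha^2)g_{z,i}(\alpha x/\hL)$. This divides all gradients, including that of the envelope, by $\alpha$. Each $g_{z,i}$ is now $2^J$-Lipschitz and $1$-gradient Lipschitz, and the initial gap is at most $\Delta:=2B\hL/\alpha^2$. We describe and analyze the algorithm in these units.

\textbf{Levels.} The iterates will satisfy $\norm{x_{t+1}-x_t}\le1$. For $0\le j\le J$, a \emph{level-$j$ epoch} consists of $2^j$ consecutive iterations starting at a multiple of $2^j$. At iteration $t$, let $\bar x^j$ be the first iterate of the current level-$j$ epoch, and put
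\[
d^j_{z,i}=\nabla g_{z,i}(\bar x^j)-\nabla g_{z,i}(\bar x^{j+1})\quad(j<J),\qquad d^J_{z,i}=\nabla g_{z,i}(\bar x^J).
\]
Then $d^j_{z,i}$ is constant during a level-$j$ epoch, $\norm{d^j_{z,i}}\le2^j$, and $\sum_jd^j_{z,i}=\nabla g_{z,i}(x_t)$.

\textbf{Subspaces.} At the start of each level-$j$ epoch we estimate
\[
\Sigma_j=4^{-j}\,\E_z\sum_{i=1}^kd^j_{z,i}(d^j_{z,i})^\top
\]
by its empirical version $\hS_j$ on $n_j$ fresh seeds. Both matrices have trace at most $k$. Let $\Pi_j$ be the orthogonal projector onto the range of $\hS_j$. We store $\td^j_{z,i}=\Pi_jd^j_{z,i}$. The analysis uses only that $\td^j_{z,i}$ is determined by $z$, $i$, $\hS_j$ and the points $\bar x^j,\bar x^{j+1}$, and that
\begin{equation}\label{eq:stored}
\norm{\td^j_{z,i}}\le2^j,\qquad\norm{\td^j_{z,i}-\Pi_jd^j_{z,i}}\le1.
\end{equation}

\textbf{Bands.} Let $\hS=\sum_j\hS_j$. Let $P_0$ be its spectral projector for eigenvalues above $1$. For $1\le c\le J$, let $P_c$ be its spectral projector for $(4^{-c},4^{1-c}]$. A band with large $c$ may have high dimension, so adding noise to it is costly. But the mean gradient in such a band is small, so it can be updated rarely. We update band $c$, and add noise to it, once every $4^c$ inner steps.

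\subsection{Convergence rate}\label{sec:rate}
Let $S$ be the least multiple of $2^J$ with $S\ge\Delta$, and set
\begin{gather*}
D=J+1,\qquad\tau=kD,\qquad r=D^{-1/2},\qquad M=\tau4^J,\qquad\eta=r/(13M),\\
n_j=\lceil10k4^j\log(64k4^JS)\rceil,\qquad h_{jc}=\lceil60\tau2^{j/2}4^{j-c}\rceil,\qquad W_j=\lceil(S/2^j)^{1/2}\rceil .
\end{gather*}
For each pair $0\le c\le j\le J$ we draw, once, a \emph{table} $(j,c)$ of independent seeds. It has $4^c$ \emph{rows}, each row has $h_{jc}$ \emph{slots}, and each slot holds $W_j$ seeds. In each level-$j$ epoch one seed per slot is \emph{active}, and vectors are stored only for active seeds. All random choices in Algorithm~\ref{alg} are independent.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{initial point $x_0$, tables of seeds}
\For{$t=0,\dots,S-1$}{
 \For{each level $j$ with $2^j\mid t$}{
  Compute $\hS_j$ from $n_j$ fresh seeds.\;
  In every slot of the tables $(j,\cdot)$, activate a uniformly random seed $z$ and store $(\td^j_{z,i})_{i\in[k]}$.\;
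 }
 Compute $P_0,\dots,P_J$, and set $w_c\leftarrow0$, $Y_c\leftarrow0$ for all $c$.\;
 \For{$s=1,\dots,M$}{
  $q_s\leftarrow x_t+\sum_cw_c$.\;
  \For{each pair $c\le j$}{
   \emph{Draw:} pick a uniformly random slot in row $s\bmod4^c$ of table $(j,c)$. With its active seed $z$, evaluate at $(q_s,z)$ and add $P_c\td^j_{z,i^*(z,q_s)}$ to $Y_c$.\;
  }
  \For{each band $c$ with $4^c\mid s$}{
   \emph{Release} $Z\leftarrow Y_c+2^{J+1}P_c\xi$ with $\xi\sim N(0,I)$, and reset $Y_c\leftarrow0$.\;
   $w_c\leftarrow$ the projection of $w_c-\eta Z$ onto the ball $\{w:\norm w\le r\}$.\;
  }
 }
 $x_{t+1}\leftarrow q_s$ for a uniformly random $s\in[M]$.\;
}
\KwRet{$x_t$ for a uniformly random $t\in\{0,\dots,S-1\}$}
\caption{Subgradient descent with stored gradients}\label{alg}
\end{algorithm}

The bands are orthogonal, so $\norm{q_s-x_t}^2\le Dr^2=1$, as required above.

\begin{theorem}\label{thm:main}
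Under Assumption~\ref{ass}, running Algorithm~\ref{alg} $\lceil\log_2(2/\delta)\rceil$ times and selecting an output by Lemma~\ref{lem:post} gives an $\epsilon$-FOSP of $g$ with probability at least $1-\delta$. The procedure uses
\[
\tO\Big(\frac{kB\hL\hG^{3/2}}{\epsilon^{7/2}}\Big)\text{ gradient computations},\quad
\tO\Big(\frac{kB\hL\hG^{2}}{\epsilon^{4}}\Big)\text{ evaluations},\quad
\tO\Big(\frac{kB\hL\hG}{\epsilon^{3}}\Big)\text{ seeds}.
\]
\end{theorem}

In \cite[Theorem 1]{fiez}, the numbers of gradient computations, runs and seeds are all $O(B\hL\hG^2\epsilon^{-4})$. Our bounds carry an extra factor $k$, so the improvement concerns toolkits with $k\ll(\hG/\epsilon)^{1/2}$. Taking accuracy $\epsilon/2$ and $\delta=\epsilon^2/(2\hG^2)$ gives the guarantee in its original form, $\E\norm{\nabla g_{1/2\hL}(x)}^2\le\epsilon^2$. The remaining work is polynomial-time linear algebra.

The exponent has a simple explanation. Write $Q=\hG/\epsilon$. Estimating one subgradient takes about $Q^2$ seeds, and a top-level gradient is kept for about $Q$ iterations. Protecting the seeds for that long costs a factor $\sqrt Q$. This leaves $Q^{3/2}$ gradient computations per iteration in place of $Q^2$.

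\subsection{Optimal gradient complexity with finite differences}\label{sec:fd}
The stored vectors lie in known subspaces whose dimensions do not depend on $d_1$. They can therefore be computed from function values. Gradients are then needed only to learn the subspaces and to select the output.

\begin{theorem}\label{thm:fd}
Under Assumption~\ref{ass}, an $\epsilon$-FOSP of $g$ can be found with probability at least $1-\delta$ using $\tO(kB\hL\hG\epsilon^{-3})$ gradient computations and seeds, and $\tO(k^3B\hL\hG^{7/2}\epsilon^{-11/2})$ evaluations.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}
With unlimited evaluations, every gradient could be replaced by $d_1$ finite differences. A lower bound on gradient computations must therefore assume that the number of evaluations does not grow with the dimension. No other restriction is needed.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c_0>0$ such that the following holds for $\epsilon\le c_0$. Consider a randomized algorithm that may choose and reuse seeds adaptively, and suppose that either
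\begin{enumerate}
\item[(a)] $k=1$, and it makes at most $c_0\epsilon^{-3}$ gradient computations and at most $N$ evaluations, for some finite $N$ independent of $d_1$; or
\item[(b)] $k=2$, and it makes at most $c_0\epsilon^{-4}$ calls of the two kinds together.
\end{enumerate}
Then on some instance satisfying Assumption~\ref{ass} with $B=\hL=\hG=C$, it fails to return an $\epsilon$-FOSP with probability greater than $1/2$.
\end{theorem}

Both parts extend to larger $k$ by repeating a component. The instances have the form~\eqref{eq:problem}, with $f(x,y)=y$ on $y\in\R$ and $\cA_i=g_{z,i}$. They satisfy the hypotheses of \cite[Theorem 1]{fiez} except for the global bound on $|f|$, which the proof of that theorem uses only to bound the initial gap.

\section{Consequences for Popular Algorithms}
Treat $k$ and the regularity constants of $f$ as fixed. For $T$-step stochastic gradient ascent with step size $\eta'$, let $\Gamma=(1+\eta'L)^T$. By \cite[Theorem 3]{fiez}, $\hG=O(\Gamma)$ and $\hL=O(\Gamma^2)$. The bound for SGD is therefore $O((\Gamma/\epsilon)^4)$ passes backward through the adversary. Theorems~\ref{thm:main} and~\ref{thm:fd} give $\tO((\Gamma/\epsilon)^{7/2})$ and $\tO((\Gamma/\epsilon)^{3})$. By \cite[Theorem 6]{fiez}, the same comparison holds up to powers of $T$ for Nesterov's accelerated ascent with momentum parameter $\theta$, where now $\Gamma=(1+\eta'L/\theta)^T$.

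Backward passes are the only operations that need second derivatives of $f$ or the adversary's intermediate iterates. From each evaluation, Theorem~\ref{thm:main} uses only the index of the winning algorithm.

\section{Conclusion}
Under Assumption~\ref{ass} and for fixed $k\ge2$, the dimension-free gradient complexity of~\eqref{eq:problem} is $\widetilde\Theta(\epsilon^{-3})$, while its total query complexity is $\Theta(\epsilon^{-4})$. We have not shown that one algorithm attains both: with $\tO(\epsilon^{-4})$ evaluations, our gradient bound is $\tO(\epsilon^{-7/2})$. The exact tradeoff, the optimal dependence on $k$, and lower bounds with a globally bounded $f$ remain open.

\appendix

\section{Proofs of Results in Section~\ref{sec:rate}}\label{app:main}

\subsection{The estimated subspaces}
\begin{lemma}\label{lem:cov}
With probability at least $3/4$, every epoch of every level satisfies
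\begin{equation}\label{eq:dom}
\Sigma_j\preceq2\hS_j+4^{-j}I.
\end{equation}
\end{lemma}
\begin{proof}
We use \cite[Theorem 7.7.1]{tropp}. It states that if $X_l$ are independent centered symmetric matrices with $\lambda_{\max}(X_l)\le R$, $\sum_l\E X_l^2\preceq V$ and $v=\norm V$, then for $a\ge\sqrt v+R/3$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_lX_l\Big)\ge a\Big]\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{a^2/2}{v+Ra/3}\Big).
\]
Condition on the history before an epoch. Then $\hS_j$ is the average of $n_j$ independent matrices $A_l\succeq0$ with mean $\Sigma_j$ and trace at most $k$. Let $\Lambda=(\Sigma_j+4^{-j}I)^{-1/2}$ and $X_l=\Lambda(\Sigma_j-A_l)\Lambda/n_j$. We may take $R=1/n_j$. Since $\norm{\Lambda A_l\Lambda}\le k4^j$,
\[
\sum_l\E X_l^2\preceq v\,\Lambda\Sigma_j\Lambda,\qquad v:=k4^j/n_j\le1/10.
\]
Obtain $V$ by raising the largest eigenvalue of the right side to $v$. Then $\operatorname{tr}V/v\le1+k4^j$, and $R\le v$. For $a=1/2$, the probability above is at most $8k4^je^{-1/(10v)}\le1/(8S)$. Outside this event, $\Sigma_j-\hS_j\preceq\frac12(\Sigma_j+4^{-j}I)$, which is~\eqref{eq:dom}. There are at most $2S$ epochs in all.
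\end{proof}

From now on we analyze an idealized algorithm that replaces $\hS_j$ by $\Sigma_j$ whenever~\eqref{eq:dom} fails. It always satisfies~\eqref{eq:dom} and $\operatorname{tr}\hS\le\tau$, and it agrees with Algorithm~\ref{alg} with probability at least $3/4$.

At iteration $t$, with $z$ a fresh seed, define
\[
V(q)=\E_z\nabla g_{z,i^*(z,q)}(x_t),\qquad V_j(q)=\E_z\td^j_{z,i^*(z,q)}.
\]

\begin{lemma}\label{lem:band}
For all vectors $q,e$:
\begin{enumerate}
\item[(a)] $\E_z\ip{P_c\td^j_{z,i^*(z,q)}}{e}^2\le20\tau4^{j-c}\norm e^2$ whenever $c\le j$;
\item[(b)] $\norm{V(q)-\sum_j\sum_{c\le j}P_cV_j(q)}\le5D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $d$ and $\td$ for the level-$j$ vectors of the winner. By~\eqref{eq:dom},
\begin{equation}\label{eq:m1}
\E_z\ip de^2\le4^je^\top\Sigma_je\le2\cdot4^je^\top\hS_je+\norm e^2.
\end{equation}
Apply this to $\Pi_je$, and use~\eqref{eq:stored} and $\Pi_j\hS_j\Pi_j=\hS_j\preceq\hS$. This gives
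\begin{equation}\label{eq:m2}
\E_z\ip\td e^2\le2\E_z\ip d{\Pi_je}^2+2\norm e^2\le4^{j+1}e^\top\hS e+4\norm e^2.
\end{equation}
The eigenvalues of $\hS$ in band $c$ are at most $4\tau4^{-c}$, including for $c=0$. So~\eqref{eq:m2} applied to $P_ce$ proves (a).

For unit $e$ in the kernel of $\hS_j$, \eqref{eq:m1} gives $|\ip{\E_zd}e|\le1$. With~\eqref{eq:stored}, this yields $\norm{\E_zd-V_j(q)}\le2$. For unit $e$ orthogonal to the bands $0,\dots,j$, the right side of~\eqref{eq:m2} is at most $8$. Hence $\norm{V_j(q)-\sum_{c\le j}P_cV_j(q)}\le3$. The vectors $\E_zd$ sum over $j$ to $V(q)$, which proves (b).
\end{proof}

\subsection{The bias from reusing seeds}
For probability laws, write $\chi^2(\mu\|\nu)=\int(\mu-\nu)^2/\nu$, identifying each law with its density.

\begin{lemma}\label{lem:chi}
The following hold.
\begin{enumerate}
\item[(a)] $\chi^2(N(a,\sigma^2I)\|N(b,\sigma^2I))=\exp(\norm{a-b}^2/\sigma^2)-1$.
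\item[(b)] Consider two laws of a finite sequence. If the conditional laws of the $l$-th term have divergence at most $\gamma_l$ for every past, then the two laws have divergence at most $\exp(\sum_l\gamma_l)-1$.
\item[(c)] Suppose $\chi^2(\mu_a\|\mu_b)\le\gamma$ for all $a,b\in\{0,\dots,W\}$. Let $\mu$ be the uniform mixture of $\mu_1,\mu_2,\dots,\mu_W$, and $\nu$ that of $\mu_0,\mu_2,\dots,\mu_W$. Then $\chi^2(\mu\|\nu)\le4\gamma/W^2$.
\item[(d)] $|\E_\mu\phi-\E_\nu\phi|^2\le\chi^2(\mu\|\nu)\,\E_\nu\phi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a Gaussian integral, and (d) is Cauchy--Schwarz. For (b), integrate $1+\chi^2=\int\mu^2/\nu$ one term at a time, starting with the last. For (c), convexity of $u\mapsto1/u$ gives
\[
\chi^2(\mu\|\nu)=\frac1{W^2}\int\frac{(\mu_1-\mu_0)^2}{\nu}\le\frac1{W^2}\max_b\int\frac{(\mu_1-\mu_0)^2}{\mu_b}.
\]
Now use $(\mu_1-\mu_0)^2\le2(\mu_1-\mu_b)^2+2(\mu_0-\mu_b)^2$.
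\end{proof}

The \emph{public randomness} consists of the seeds used for the matrices $\hS_j$ and the indices that select the iterates $x_{t+1}$. The \emph{randomness of a row} consists of its seeds, its activations and its slot picks. At any time, $x_t$, $q_s$, $w_c$, $\hS_j$ and $P_c$ are functions of the public randomness and the releases made so far. So a row influences the algorithm only through releases.

\begin{lemma}\label{lem:reuse}
Fix a draw from table $(j,c)$ at step $s$ of iteration $t$, and let $v$ be the vector it adds to $Y_c$. Let $\cT$ be the list of all releases before the one that contains $v$. Let $\cR$ consist of the public randomness and the randomness of all rows, in all tables, other than the row of this draw. Then for every square-integrable vector $e=e(\cT,\cR)$,
\[
|\E\ip{v-P_cV_j(q_s)}{e}|\le(\E\norm e^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
Condition on $\cR$, on the slot $\sigma$ picked by this draw, and on which position of $\sigma$ is active in the current epoch. Let $z$ be the seed in that position. Condition also on all other seeds of the row and on all activations of its other slots. The seed $z$ still has its original distribution. Given $z$, the list $\cT$ is random only through the Gaussian vectors, the earlier picks of this row, and the earlier activations of $\sigma$. Let $\mu_z$ be its law. We show that for all $z,z'$,
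\begin{equation}\label{eq:stable}
\chi^2(\mu_z\|\mu_{z'})\le\frac1{25\tau4^{j-c}}.
\end{equation}
We repeatedly use $\exp(u)-1\le2u$ for $u\in[0,1]$.

\emph{One release.} Fix the preceding releases, and compare two values of the active seed of $\sigma$. A release of a band other than $c$ has the same law under both. A release of band $c$ contains exactly one draw from our row, and no preceding release depends on that pick. Its law is therefore a uniform mixture of $h_{jc}$ Gaussians on the range of $P_c$, one for each slot. They have variance $4^{J+1}$ in each direction, and their means differ by at most $2^{j+1}$. Changing the seed changes one component. By Lemma~\ref{lem:chi}(a,c), the divergence is at most $8\cdot4^{j-J}/h_{jc}^2$.

\emph{One epoch.} A level-$j$ epoch contains $2^jM/4^c$ releases of band $c$. The bounds above sum to
\[
\gamma:=\frac{8\tau2^j4^{j-c}}{h_{jc}^2}\le\frac1{450\tau4^{j-c}}.
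\]
By Lemma~\ref{lem:chi}(b), given the past, the laws of the releases of an epoch under any two active seeds of $\sigma$ have divergence at most $2\gamma$.

\emph{All epochs.} In each earlier epoch, the active seed of $\sigma$ is uniform among $W_j$ seeds, of which $z$ is one. By Lemma~\ref{lem:chi}(c), that epoch contributes at most $8\gamma/W_j^2$. There are at most $S/2^j\le W_j^2$ earlier epochs, and the releases of the current epoch contribute at most $\gamma$ in total. Lemma~\ref{lem:chi}(b) gives divergence at most $\exp(9\gamma)-1\le18\gamma$, which proves~\eqref{eq:stable}.

Now let $\phi(\cT,z)=\ip{P_c\td^j_{z,i^*(z,q_s)}}{e}$, and let $z'$ be an independent copy of $z$. If $\cT\sim\mu_z$, the mean of $\phi(\cT,z)$ is $\E\ip ve$. If $\cT\sim\mu_{z'}$, then $\cT$ has its true distribution and $z$ is independent of it. In that case the mean is $\E\ip{P_cV_j(q_s)}e$, and by Lemma~\ref{lem:band}(a) the second moment is at most $20\tau4^{j-c}\E\norm e^2$. Apply Lemma~\ref{lem:chi}(d) and~\eqref{eq:stable} for each pair $(z,z')$. Averaging over $(z,z')$ and over the conditioning, with Jensen's inequality, proves the lemma.
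\end{proof}

The vector $e$ is allowed to depend on the unreleased draws of other rows. This lets us bound the size of a release.

\begin{lemma}\label{lem:size}
Every release $Z$ of band $c$ satisfies $\E\norm Z^2\le173\,\tau4^{c+J}$.
\end{lemma}
\begin{proof}
Let $Y$ be the value of $Y_c$ that is released, let $X=(\E\norm Y^2)^{1/2}$, and let $U=\sqrt\tau\,2^{c+J}$. The vector $Y$ is a sum of $4^c$ draws from each level $j\ge c$, all from different rows. For any one of them, $v$, the vector $Y-v$ is a function of the corresponding $(\cT,\cR)$. Lemma~\ref{lem:band}(a) gives $\norm{P_cV_j(q)}\le\sqrt{20\tau}\,2^{j-c}$. By Lemma~\ref{lem:reuse},
\[
\E\ip v{Y-v}\le(1+\sqrt{20\tau}\,2^{j-c})(X+2^j)\le6\sqrt\tau\,2^{j-c}(X+2^j).
\]
Summing $\E\norm v^2+\E\ip v{Y-v}$ over the draws gives
\[
X^2\le\sum_{j=c}^J4^c\big[4^j+6\sqrt\tau\,2^{j-c}(X+2^j)\big]\le12UX+10U^2,
\]
so $X\le13U$. The eigenvalues in band $c$ exceed $4^{-c}$, so $P_c$ has rank at most $\tau4^c$. The independent noise therefore adds at most $4U^2$ to the second moment.
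\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{A comparison point.} Let $\gamma_t=\norm{\nabla g_{1/2}(x_t)}=2\norm{\hat x_t-x_t}$. We claim that there is a vector $u$, determined by $x_t$, with
\begin{equation}\label{eq:comp}
\norm u\le r,\qquad g(x_t+u)\le g(x_t)-r(\gamma_t-2)/4.
\end{equation}
If $\gamma_t\le2$, take $u=0$. Otherwise take $u=\lambda(\hat x_t-x_t)$ with $\lambda=2r/\gamma_t\le1$. The function $g+\frac12\norm{\cdot-x_t}^2$ is convex. By the definition of $\hat x_t$, its value at $\hat x_t$ is at most $g(x_t)-\gamma_t^2/8$. Hence $g(x_t+u)\le g(x_t)-\lambda\gamma_t^2/8=g(x_t)-r\gamma_t/4$.

\textbf{One iteration.} Fix $q$ and $z$, and let $i=i^*(z,q)$. Expanding $g_{z,i}$ around $x_t$ gives
\[
\max_lg_{z,l}(q)-\max_lg_{z,l}(x_t+u)\le g_{z,i}(q)-g_{z,i}(x_t+u)\le\ip{\nabla g_{z,i}(x_t)}{q-x_t-u}+\tfrac12\norm{q-x_t}^2+\tfrac12\norm u^2.
\]
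Consequently
\begin{equation}\label{eq:model}
g(q_s)-g(x_t+u)\le\ip{V(q_s)}{q_s-x_t-u}+1.
\end{equation}
Band $c$ performs $M/4^c$ steps of projected online gradient descent from $0$. Let $w_c$ denote its value just before a release $Z$. The usual telescoping of $\norm{w_c-P_cu}^2$~\cite{zinkevich} and Lemma~\ref{lem:size} give
\[
\E\sum_Z\ip Z{w_c-P_cu}\le\frac{r^2}{2\eta}+\frac\eta2\sum_Z\E\norm Z^2\le\frac{r^2}{2\eta}+\frac{173}2\eta M^2\le14rM.
\]
The Gaussian part of $Z$ contributes zero to the left side. For each draw contained in $Z$, we have $w_c-P_cu=P_c(q_s-x_t-u)$. This vector has norm at most $2r$ and is admissible in Lemma~\ref{lem:reuse}. So replacing the draw by $P_cV_j(q_s)$ changes the expectation by at most $2r$. There are at most $D^2$ draws per step. Summing over the bands and using Lemma~\ref{lem:band}(b) with $\norm{q_s-x_t-u}\le2$, we get
\[
\frac1M\sum_{s=1}^M\E\ip{V(q_s)}{q_s-x_t-u}\le14rD+2rD^2+10D\le26rD^2.
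\]
With~\eqref{eq:comp} and~\eqref{eq:model}, this yields
\[
\E g(x_{t+1})\le\E g(x_t)-r(\E\gamma_t-2)/4+27rD^2.
\]

\textbf{Stationarity.} Summing over $t$ and using $S\ge\Delta$ gives
\[
\frac1S\sum_{t<S}\E\gamma_t\le2+108D^2+\frac4r\le114D^2.
\]
In the original units this is $114D^2\alpha\le\epsilon/12$. By Markov's inequality, the idealized algorithm returns an $\epsilon/3$-FOSP with probability at least $3/4$. So Algorithm~\ref{alg} does with probability at least $1/2$, and one of the independent runs does with probability at least $1-\delta/2$. Use Lemma~\ref{lem:post} to estimate the envelope gradient at every output to within $\epsilon/3$, with total failure probability $\delta/2$. The output whose estimate has the smallest norm is an $\epsilon$-FOSP.

\textbf{Cost.} Minimality of $J$ gives $J=O(\log(2\hG/\epsilon))$ and $\epsilon/\alpha=O(J^2)$. Assumption~\ref{ass}(b) gives $\Delta\ge4^J/2\ge2^J$. Hence
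\[
2^J=\tO(\hG/\epsilon),\qquad S\le2\Delta=\tO(B\hL/\epsilon^2),\qquad4^J\le2S.
\]
Level $j$ has $S/2^j$ epochs. Each uses $n_j=\tO(k4^j)$ fresh seeds and $\sum_{c\le j}4^ch_{jc}=\tO(k2^{5j/2})$ active seeds, at a cost of at most two gradient computations per seed. This makes $\tO(kS2^{3J/2})$ gradient computations. The draws make at most $SMD^2=\tO(kS4^J)$ evaluations. The fresh seeds number $\tO(kS2^J)$, and the tables hold
\[
\sum_j\tO(k2^{5j/2}W_j)=\tO(k4^J\sqrt S)=\tO(kS2^J)
\]
seeds. Postprocessing takes $\tO(\hG^2/\epsilon^2)=\tO(B\hL/\epsilon^2)$ further gradient computations and seeds. These are the stated bounds.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:fd}}
\begin{proof}[Proof of Theorem~\ref{thm:fd}]
We change only the computation of the stored vectors. Fix an orthonormal basis of the range of $\hS_j$; it has at most $kn_j$ elements. For an active seed, estimate the coordinates of $d^j_{z,i}$ in this basis by forward differences with step $\zeta=(kn_j)^{-1/2}$, taken at $\bar x^j$ and, if $j<J$, at $\bar x^{j+1}$. Each difference quotient has error at most $\zeta/2$. The resulting vector is therefore within distance $1$ of $\Pi_jd^j_{z,i}$. Projecting it onto the ball of radius $2^j$ preserves this bound. So~\eqref{eq:stored} holds, and the analysis in Appendix~\ref{app:main} applies unchanged.

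Gradients are now computed only for the matrices $\hS_j$ and for postprocessing, which takes $\tO(kS2^J)$ computations. Each active seed of level $j$ costs at most $2(kn_j+1)=\tO(k^24^j)$ evaluations. The number of additional evaluations is
\[
\sum_j\frac S{2^j}\cdot\tO(k2^{5j/2})\cdot\tO(k^24^j)=\tO(k^3S2^{7J/2}).\qedhere
\]
\end{proof}

\section{Proofs of Results in Section~\ref{sec:lower}}
The notation in this appendix is local, all implied constants are absolute, and the initial point is the origin. We say that a function has \emph{descent rate} $\gamma$ at a point if some unit direction has directional derivative at most $-\gamma$ there. By~\eqref{eq:prox}, if $g$ has descent rate $\gamma$ at every point within distance $R$ of $x$, then
\begin{equation}\label{eq:slope}
\norm{\nabla g_{1/2\hL}(x)}\ge\min\{\gamma,2\hL R\}.
\end{equation}

\subsection{A chain of hidden vectors}
Fix a smooth nonincreasing $\theta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. On $\R^m$ define
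\[
b(u)=\begin{cases}\frac12\norm u^2,&\norm u\le10,\\10\norm u-50,&\norm u>10,\end{cases}\qquad
\rho(u)=\frac u{\norm u}\int_0^{\norm u}\theta(a-10)\,da,\quad\rho(0)=0.
\]
Then $\rho(u)=u$ for $\norm u\le10$, $\norm\rho\le11$, $\rho$ is $1$-Lipschitz, and its second derivative is $O(1)$.

Let $s_1,\dots,s_n\in\R^m$ have norm at most $2$. For $p=(p_1,\dots,p_n)\in(\R^m)^n$ and $a\in\{1,3,5\}$, let
\[
\phi^a_i(p)=\theta(20\norm{p_i-s_i}-a),\qquad\phi^a_0\equiv1.
\]
Thus $\phi_i^a$ equals $1$ up to distance $a/20$ and vanishes beyond $(a+1)/20$. Define
\[
H(p)=\sum_{i=1}^n\Big[b(p_i)-\phi^1_{i-1}(p)\big(22+\ip{s_i}{\rho(p_i)}\big)\Big],\qquad
\omega_i(p)=\phi^1_{i-1}(p)\,\theta\Big(\sum_{j\ge i}\phi^5_j(p)\Big).
\]
Call $p$ \emph{$i$-far} if $\norm{p_j-s_j}\ge1/2$ for all $j\ge i$.

\begin{lemma}\label{lem:chain}
The following hold.
\begin{enumerate}
\item[(a)] $H$ is $O(\sqrt n)$-Lipschitz and $O(1)$-gradient Lipschitz, $H(0)\le0$, and $H\ge-44n$.
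\item[(b)] If $\norm{a_i}\le A$ for all $i$, then $\sum_i\omega_i\ip{a_i}{\rho(p_i)}$ and its first two derivatives are $O(A)$.
\item[(c)] If $\norm{p_n-s_n}>1/20$, then $H$ has descent rate $1/20$ at $p$.
\item[(d)] Near an $i$-far point, $\phi^a_j=0$ for $j\ge i$, $\omega_j=0$ for $j>i$, and $\omega_i=\phi^1_{i-1}$. There the functions $\omega_1,\dots,\omega_i$ and $H+\phi^1_{i-1}\ip{s_i}{\rho(p_i)}$ are given by formulas that involve no hidden vectors other than $s_1,\dots,s_{i-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each summand depends on at most two adjacent blocks and is $O(1)$-Lipschitz and $O(1)$-gradient Lipschitz. Also $0\le22+\ip{s_i}{\rho(p_i)}\le44$.

(b) Given $p$, let $i\le n$ be the largest index such that $i=1$ or $\norm{p_{i-1}-s_{i-1}}<3/20$. Near $p$ we have $\phi^1_{j-1}=0$ for $j>i$, and $\phi^5_{i-1}=1$. So every $\omega_j$ with $j\ne i$ vanishes there, and it suffices to bound the derivatives of $\omega_i$. The function $u=\sum_{j\ge i}\phi^5_j$ is nonnegative and has a block diagonal Hessian of norm $O(1)$. Hence $\norm{\nabla u}^2=O(u)$. Since $\theta'(u)=\theta''(u)=0$ for $u\ge1$, the first two derivatives of $\theta(u)$ are $O(1)$.

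(c) Let $i$ be the first index with $\norm{p_i-s_i}>1/20$, so that $\phi^1_{i-1}=1$. Move $p_i$ toward $s_i$ at unit speed. This does not decrease $\phi^1_i$, so it does not increase summand $i+1$. If $\norm{p_i}\le10$, summand $i$ has derivative $-\norm{p_i-s_i}$. Otherwise its derivative is at most $-10\frac{\norm{p_i}-2}{\norm{p_i}+2}+2<-1$.

(d) This follows from the definitions, since $1/2>6/20$.
\end{proof}

Both proofs below choose the instance at random and run the algorithm, stopped at its budget, against a \emph{simulated} oracle. The simulation has stages $i=1,\dots,n$. In stage $i$ it answers from limited information, by a formula that is correct for all \emph{good} queries. We treat the output as a final query. If every simulated query is good, then by induction the real and simulated runs coincide.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
\begin{proof}
\textbf{The instance.} Let $\beta=41\epsilon$ and $n=\lfloor1/\beta\rfloor$. Let the seed $z$ be uniform on a set of size $\lceil\beta^{-3}\rceil$. Draw all $s_i$ and $w_{z,i}$ independently from $N(0,I/m)$, and put
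\[
g_z(p)=\beta H(p)-\sum_i\omega_i(p)\ip{w_{z,i}}{\rho(p_i)}.
\]
We let $m\to\infty$ with $\epsilon$ and $N$ fixed. With probability tending to $1$, all these vectors have norm at most $2$, and $\norm{\E_zw_{z,i}}\le2\beta^{3/2}$ for every $i$. On this event, Lemma~\ref{lem:chain}(a,b) gives Assumption~\ref{ass} with an absolute constant $C\ge1$. Moreover $\nabla g=\beta\nabla H+O(\beta^{3/2})$. For small $\epsilon$, $g$ therefore has descent rate $\beta/40>\epsilon$ wherever $\norm{p_n-s_n}>1/20$. By~\eqref{eq:slope} with $R=1/4$, no $n$-far point is an $\epsilon$-FOSP.

\textbf{The simulation.} A stage ends after $\lfloor\beta^{-2}\rfloor$ gradient computations. A query in stage $i$ is good if it is $i$-far. At the start of stage $i$ we reveal all $s_j$ and $w_{z,j}$ with $j<i$. By Lemma~\ref{lem:chain}(d), near a good query $g_z$ equals a known function minus $\phi^1_{i-1}\ip{\xi_z}{\rho(p_i)}$, where $\xi_z=\beta s_i+w_{z,i}$. For a gradient computation we reveal $\xi_z$. For an evaluation we reveal the inner products of $\rho(p_i)$ with $s_i$ and with every $w_{z',i}$. These data determine the answers to good queries.

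At any moment of stage $i$, let $U$ be the orthogonal complement of the vectors $\rho(p_i)$ used in its evaluations so far. Then $\dim U\ge m-N$. Every revealed quantity is a linear measurement chosen from earlier data, so the posterior is the same as for a fixed list of these measurements. That list amounts to the $U^\perp$-components of $s_i$ and all $w_{z,i}$, together with the $U$-components of $\nu\le\beta^{-2}$ distinct vectors $\xi_z$. Hence the $U$-component of $s_i$ is conditionally Gaussian with covariance
\[
\frac{I}{m(1+\beta^2\nu)}\succeq\frac I{2m}.
\]
The vectors $s_j$ with $j>i$ keep their prior law.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure~\cite{anderson}. So for each $j\ge i$, the next query has $\norm{p_j-s_j}<1/2$ with probability at most $\Pr[\norm\zeta^2<m/2]$, where $\zeta\sim N(0,I_{m-N})$. This tends to $0$, and the number of queries does not depend on $m$. If the algorithm makes fewer than $n\lfloor\beta^{-2}\rfloor=\Omega(\epsilon^{-3})$ gradient computations, then with probability tending to $1$ the instance is valid and the output is $n$-far. Averaging over instances gives one on which the algorithm fails with probability greater than $1/2$.
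\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\begin{proof}
\textbf{The instance.} Let $\beta$ be a large constant multiple of $\epsilon$, and let $m=n=\lfloor\beta^{-2}\rfloor$. Draw the $s_i$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. With probability tending to $1$ as $m\to\infty$, the matrix with columns $s_i$ has operator norm $O(1)$ \cite[Theorem 4.4.5]{vershynin}. We call the instance valid in that case. Add a variable $v\in\R^m$, and define
\begin{gather*}
e=\sqrt m\Big(v-\sum_i\phi^3_{i-1}(p)s_i\Big),\qquad\mu=\frac1m\sum_{l=1}^m\big(1-\theta(e_l^2)\big),\qquad\kappa=1-\theta(16\mu-1),\\
F(p,v)=H(p)+\kappa\sum_i\omega_i(p)\ip{s_i}{\rho(p_i)}.
\end{gather*}
Thus $\kappa=0$ if $\mu\le1/16$, and $\kappa=1$ if $\mu\ge1/8$. The second term of $F$ hides the next link of the chain until $v$ nearly cancels the residual $e$.

The seed $(l,\varsigma)$ is uniform on $[m]\times\{\pm1\}$. The two components are $F+2K\varsigma e_l$ and $F$, for a constant $K$ chosen below. Their expected maximum is
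\[
\Phi=F+\frac Km\norm e_1.
\]

\textbf{Regularity.} On a valid instance, the map $(p,v)\mapsto e/\sqrt m$ has first and second derivatives of norm $O(1)$. The same holds for $u\mapsto\frac1m\sum_l(1-\theta(mu_l^2))$, and hence for $\mu$ and $\kappa$. Each $e_l$ has the form $\sqrt m\,v_l-\sum_i\pm\phi^3_{i-1}$, so its gradient is $O(\sqrt m)$ and its Hessian is block diagonal with norm $O(1)$. By Lemma~\ref{lem:chain}(a,b), both components are $O(\sqrt m)$-Lipschitz and $O(1)$-gradient Lipschitz, and $\nabla_vF=O(1)$. At the origin $e=-\sqrt m\,s_1$, so $\Phi(0)\le K$ and $\Phi(0)-\inf\Phi=O(m)$.

\textbf{Descent.} Suppose $\norm{p_n-s_n}>1/20$. If $\mu\ge1/16$, at least $m/16$ coordinates of $e$ are nonzero. Move $v$ along $-\operatorname{sign}(e)/\sqrt m$, a vector of norm at most $1$. The derivative of $\Phi$ is at most $-K/16+O(1)$, which is below $-1$ for a large constant $K$.

If $\mu<1/16$, then $F=H$ nearby. Move $p$ as in Lemma~\ref{lem:chain}(c), and move $v$ so that $e$ stays constant. The speed is $O(1)$, and $\Phi$ decreases at rate at least $1/20$. In both cases $\Phi$ has descent rate $\Omega(1)$.

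Now replace each component $\Psi$ by $x\mapsto\beta^2\Psi(x/\beta)$. The rescaled instance satisfies Assumption~\ref{ass} with an absolute constant $C\ge1$. By~\eqref{eq:slope} with $R=\beta/4$, the envelope gradient at $x=\beta(p,v)$ has norm $\Omega(\beta)$ whenever $p$ is $n$-far. This exceeds $\epsilon$ once $\beta/\epsilon$ is a large enough constant.

\textbf{The simulation.} We return to the unscaled variables. A stage consists of $\lfloor m/4\rfloor$ calls. In stage $i$ we reveal $s_1,\dots,s_{i-1}$, and a call with seed $(l,\varsigma)$ also reveals the coordinate $s_{i,l}$. A query is good if $p$ is $i$-far and at least $m/4$ coordinates of
\begin{equation}\label{eq:good}
\sqrt m\Big(v-\sum_{j<i}\phi^3_{j-1}(p)s_j-s_i\Big)
\end{equation}
have absolute value at least $1$.

Near a good query, Lemma~\ref{lem:chain}(d) shows that neither component involves $s_j$ for $j>i$, and that $e_l$ involves $s_i$ only through $s_{i,l}$. We check that $F$ does not involve $s_i$. Let $a=\norm{p_{i-1}-s_{i-1}}$, with $a=0$ if $i=1$.
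\begin{itemize}
\item If $a<3/20$, then $e$ equals~\eqref{eq:good}, so $\mu\ge1/4$ and $\kappa=1$ nearby. The two terms of $F$ that contain $\ip{s_i}{\rho(p_i)}$ cancel.
\item If $3/20\le a<5/20$, then $\phi^1_{i-1}=0$ and $\phi^5_{i-1}=1$ nearby. All $\omega_j$ vanish, and $F=H$ does not involve $s_i$.
\item If $a\ge5/20$, then $\phi^1_{i-1}=\phi^3_{i-1}=0$ nearby, and $s_i$ does not appear.
\end{itemize}
So the revealed data determine the values and gradients of both components at a good query.

Before each simulated query, at least $3m/4$ signs of every $s_j$ with $j\ge i$ are still independent and uniform. A uniform sign is at distance at least $1$ from any fixed real number with probability at least $1/2$. By Hoeffding's inequality, $\sqrt m\,s_j$ differs from any fixed vector by at least $1$ in at least $m/4$ coordinates, except with probability $\exp(-m/32)$. Applied to $\sqrt m\,p_j$, this gives $\norm{p_j-s_j}\ge1/2$. It also gives the condition on~\eqref{eq:good}. Each query is therefore good except with probability $(n+1)\exp(-m/32)$.

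Suppose the algorithm makes fewer than $n\lfloor m/4\rfloor=\Omega(\epsilon^{-4})$ calls. By a union bound, with probability tending to $1$ as $\epsilon\to0$, the instance is valid and the output is $n$-far. Averaging over instances completes the proof.
\end{proof}

\end{document}
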